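\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\vt}{\vartheta}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tolaw}{\xrightarrow{\mathcal L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Parameter estimation for the seasonal fractional autoregressive process with any number of seasons:\\ three cycles are enough}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The seasonal fractional autoregressive process (SFAR) has one coefficient for each of its $T$ seasons and is driven by fractional Gaussian noise. Cai and Shang studied a one-step estimator for fixed $T$ and a growing number $n$ of cycles, and asked what can be done when $T$ exceeds $n$. We replace their regime by the conditions $nT\to\infty$ and $n\ge2$, where cycles $0,\dots,n$ are observed. For every Hurst index in $(0,1)$, we construct asymptotically normal estimators of the Hurst index and the noise variance with the optimal rate $\sqrt{nT}$. Three cycles therefore suffice, although there is then one unknown coefficient for every three observations. With two cycles, the minimax error is at least of order $1/\log T$. With four, weighted averages of the coefficients can be estimated jointly with the noise parameters. When $n$ and $T$ both grow, at any relative speed, a one-step estimator is as efficient as if the noise were observed.
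\end{abstract}

\section{INTRODUCTION}

Records in hydrology and economics often combine a seasonal pattern with slowly decaying correlations. A finely sampled record has many seasons per cycle and few cycles. We study this situation for the SFAR(1) model
\begin{equation}\label{model}
X_{kT+u}=\phi(u)X_{(k-1)T+u}+\sigma\epsilon^H_{kT+u},\qquad u=1,\dots,T,\quad k=1,\dots,n.
\end{equation}
Cycles $0,\dots,n$ are observed, and we put $N=nT$. The fractional Gaussian noise (fGn) $\epsilon^H$ has autocovariance and spectral density
\begin{align}
\rho(h)&=\tfrac12\big(|h+1|^{2H}-2|h|^{2H}+|h-1|^{2H}\big),\label{rho}\\
f_H(\lambda)&=\pi^{-1}\Gamma(2H+1)\sin(\pi H)(1-\cos\lambda)\sum_{j\in\mathbb Z}|\lambda+2\pi j|^{-2H-1}.\label{spec}
\end{align}

Without seasons, likelihood estimation of the coefficients was studied by Brouste et al.\ (2014). Ben Hariz et al.\ (2024) estimated them jointly with $H$ by the one-step method of Le Cam (1956). Model \eqref{model} is due to Cai and Shang (2025a), and a periodic variant appears in Cai and Shang (2025b). The main result of the former paper, its Theorem 3.2, assumes fixed $T$, $\sigma=1$, stable coefficients and $n\to\infty$. It states that a one-step estimator built on the cycle totals is $\sqrt n$-asymptotically normal, with the inverse information of those totals as its covariance. That paper closes by asking for methods suited to $T>n$.

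Two difficulties arise there. First, if $n$ is bounded, the individual coefficients cannot be estimated consistently. This is the incidental parameter problem of Neyman and Scott (1948). Second, the seasons are strongly dependent: for $H>3/4$, even the sample variance of the noise converges more slowly than $N^{-1/2}$.

Our results for $(H,\sigma^2)$ cover every way in which $N$ can grow.
\begin{center}
\begin{tabular}{lll}
\hline
Regime & Conclusion & \\ \hline
$n=1$ & minimax error at least $c/\log T$ & Theorem \ref{two}\\
$n\ge2$ bounded & rate $\sqrt N$, studentized normal limit & Theorem \ref{three}\\
$\min(n,T)\to\infty$ & efficiency, as if $\phi$ were known & Theorem \ref{onestep}\\
$T$ fixed & joint efficiency with $\phi$, using all the data & Proposition \ref{fixed}\\ \hline
\end{tabular}
\end{center}
The main contribution is the bounded case, which is completed by Theorem \ref{four} on the coefficients. The last line follows classical arguments and is included to cover the original regime. We use no result of Cai and Shang.

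The starting point is the identity
\begin{equation}\label{key}
X_t^2-X_{t-T}X_{t+T}=\sigma\big(X_t\epsilon^H_t-X_{t-T}\epsilon^H_{t+T}\big),
\end{equation}
in which no coefficient appears. For independent stationary AR(1) series with white noise, its expectation is the difference of autocovariances at lags $0$ and $2$ used by Robinson (1978). Later work on short panels with heterogeneous coefficients includes Pesaran and Yang (2023), Lee (2025) and Tang and Yu (2026). Those papers concern a cross-section of separate units. Here the dependence between the units is the quantity to be estimated.

We borrow several general ideas. Moment conditions free of incidental parameters are the subject of Bonhomme (2012), and ours come from Gaussian integration by parts (Stein, 1981). We combine them as in the minimum Stein discrepancy estimators of Barp et al.\ (2019). Filters that sum to zero remove long memory (Istas and Lang, 1997); ours have to be random, because they must also remove $\phi$. Normality is proved by the Malliavin--Stein argument for divergences (Nourdin and Peccati, 2012; Nualart and Zhou, 2018). The use of separate early and late cycles in Section 3 is related to Arellano and Bover (1995) and Newey and Robins (2018).

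Sections 2 and 3 present the initial and one-step estimators, and Section 4 concludes. The proofs are in Section 5. Section 6 collects the facts about fGn that they use.

\section{Initial estimators of SFAR(1) models}

\subsection{Problem statement and assumptions}

Write $X_{k,u}=X_{kT+u}$, $e_t=\sigma\epsilon_t^H$, $\gamma=\sigma^2\rho$ and $\vt=(H,\sigma^2)$. Fix $K\ge2$ and $0<d_1<\frac12<d_2<1$, and set
\[
\Theta=[d_1,d_2]\times[1/K,K],\qquad \kappa=1-d_2 .
\]
Limits are taken along arbitrary sequences of models with $N\to\infty$ that satisfy the following assumptions. All conclusions are therefore uniform in the parameters.

\medskip\noindent
$A_0$: $\vt$ stays in a compact subset of the interior of $\Theta$.

\smallskip\noindent
$A_1$: The start is of one of two kinds.
\begin{itemize}
\item \emph{Stationary start.} For all $u$, $\sum_{j\ge0}|\phi(u)|^j\le K$ and $X_{0,u}=\sum_{j\ge0}\phi(u)^je_{u-jT}$.
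\item \emph{Fixed start.} For all $u$, $\sum_{j=0}^n|\phi(u)|^j\le K$, and $X_{0,u}$ is deterministic with $|X_{0,u}|\le K$. If $n=2$, also $|X_{0,u}|\ge1/K$.
\end{itemize}
The first kind is the model of Cai and Shang (2025a). For bounded $n$, the second allows unit and explosive roots. No regularity of $u\mapsto\phi(u)$ is assumed. We say that the seasons are \emph{long} if $n\le T^{1+\kappa}$, and \emph{short} otherwise.

\medskip\noindent\textbf{Notation.}
$\Sigma_L(\vt)$ is the covariance matrix of $L$ consecutive values of $e$. The symbols $\circ$ and $*$ denote the entrywise product and the transpose. We write $\|\cdot\|_r$ for the $L^r(\PP)$ norm, and $\|\cdot\|$, $\|\cdot\|_{\HS}$ for the operator and Hilbert--Schmidt norms. Positive constants $c,C$ may change from line to line. Given $L\ge3$, we cut the seasons into $\lfloor T/L\rfloor$ consecutive \emph{strips} of length $L$, adding any remainder to the last strip. A \emph{block} is the set of times of one strip in one cycle. Estimators are defined arbitrarily when a required matrix inverse or square root does not exist.

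\subsection{The three-cycle estimator for the Hurst index}

Let $v(\vt)=(v_1,v_2)$, where $v_h=\gamma(0)-\gamma(h)$. Then
\[
v_1=\tfrac12\sigma^2(4-4^H),\qquad
\frac{v_2}{v_1}+2=\frac{9-9^H}{4-4^H}=\frac{\log 9\int_H^19^x\,dx}{\log 4\int_H^14^x\,dx}.
\]
The last ratio has a positive derivative in $H$, since $(9/4)^x$ increases. Thus $v$ is a diffeomorphism onto its image.

A \emph{window} $i=(k,b)$, with $1\le k\le n-1$ and $1\le b\le T/3$, consists of seasons $3b-2,3b-1,3b$ in cycles $k-1,k,k+1$. Let $p,q,y\in\R^3$ be its observations in these three cycles, and let $M\asymp N$ be the number of windows. With $\times$ the cross product, put
\[
z=q\circ(p\times q),\qquad R=(p\times q)\cdot(q\circ q-p\circ y),\qquad A_h=(1_{|u-w|=h})_{u,w\le3}.
\]
For a smooth function $g(p,q)$, define
\begin{equation}\label{psi}
\psi_i(g;v)=gR+v_1\dv_q(gA_1z)+v_2\dv_q(gA_2z).
\end{equation}
We use $g_\xi=\cos(\xi\cdot(p,q))+\sin(\xi\cdot(p,q))$ for $\xi\in\R^6$. Let $\bar R(\xi)$ and $\bar B_h(\xi)$ be the averages of $g_\xi R$ and $\dv_q(g_\xi A_hz)$ over all windows, and let $\bar B=(\bar B_1,\bar B_2)^*$. With $\nu$ the standard Gaussian law on $\R^6$, least squares in $L^2(\nu)$ gives
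\[
\hat v=-\hat J^{-1}\int\bar B\bar R\,d\nu,\qquad \hat J=\int\bar B\bar B^*d\nu .
\]
Let $\hat\vt$ minimize $|v(\cdot)-\hat v|$ over $\Theta$.

For windows, write $(k,b)\sim(k',b')$ if $|k-k'|\le1$ and $|b-b'|\le\log T$. With $\dot v$ the Jacobian of $v$, set
\[
\hat\psi_i=\dot v(\hat\vt)^{-1}\hat J^{-1}\int\bar B(\xi)\psi_i(g_\xi;\hat v)\,\nu(d\xi),\qquad
\hat\Omega=M^{-2}\sum_{i\sim j}\hat\psi_i\hat\psi_j^* .
\]

\begin{theorem}\label{three}
Assume $A_0$, $A_1$, $n\ge2$ and long seasons. Then
\[
\hat\Omega^{-1/2}(\hat\vt-\vt)\tolaw\mathcal N(0,I_2),
\]
and both $N\hat\Omega$ and its inverse are bounded in probability.
\end{theorem}

Under $A_1$, the condition $n\ge2$ cannot be weakened.

\begin{theorem}\label{two}
Let $n=1$, $\sigma=1$ and $X_{0,u}=1$ for all $u$. For each $H_0\in(0,1)$ there is $c>0$ such that, with $H_1=H_0+2c/\log T$,
\[
\liminf_{T\to\infty}\ \inf_{\hat H}\ \max_{j=0,1}\ \sup_{\max_u|\phi(u)|\le1/2}
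\PP_{H_j,\phi}\Big(|\hat H-H_j|\ge\frac c{\log T}\Big)\ge\frac12 .
\]
\end{theorem}

\subsection{The four-cycle estimator for the seasonal coefficients}

Take strips with $L\ge201$. Given a season $u$, choose $201$ consecutive seasons of its strip that include $u$. Group the other $200$ into pairs $(w_j,w_j')$, $j\le100$. Let $x_0,\dots,x_3$ be the observations at these seasons in cycles $k,\dots,k+3$. Write $\Sigma=\Sigma_{201}(\vt)$, and let $\mathbf 1_w$ denote a coordinate vector. Define
\[
\Delta_j=x_{1,w_j}x_{2,w_j'}-x_{2,w_j}x_{1,w_j'},\qquad
Q=\sum_j\big(\gamma(0)-\gamma(u-w_j)\big)\Delta_j^2,
\]
\[
a=Q^{-1}\sum_j\Delta_j^2(\mathbf 1_u-\mathbf 1_{w_j}),\qquad \alpha=x_{2,u}\,a,\qquad
G_w=\alpha_wx_{0,w}+\frac{\partial(\Sigma\alpha)_w}{\partial x_{2,w}} .
\]
Define vectors $\beta,\zeta$ by $\beta_u=0$, $\zeta_u=-a_ux_{0,u}$ and, on the $j$th pair, by the linear system
\begin{equation}\label{system}
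\begin{gathered}
\beta_{w_j}+\beta_{w_j'}=0,\qquad \zeta_{w_j}+\zeta_{w_j'}=x_{0,u}\Delta_j^2/Q,\\
\beta_wx_{1,w}+\zeta_wx_{2,w}=-G_w\quad(w=w_j,w_j').
\end{gathered}
\end{equation}
Its determinant is $\pm\Delta_j$, which is almost surely nonzero. Put
\[
\tau_{k,u}(\vt)=\alpha\cdot x_1+\beta\cdot x_2+\zeta\cdot x_3-\dv_{x_1}(\Sigma\alpha)-\dv_{x_2}(\Sigma\beta).
\]
With $L=201$, let $\hat\phi(u)$ be the average of $\tau_{k,u}(\hat\vt)$ over $0\le k\le n-3$.

\begin{theorem}\label{four}
Assume $A_0$, $A_1$, $n\ge3$ and long seasons. Let $b\in\R^T$ be deterministic unit vectors with $\max_u|b_u|/\sqrt n\to0$. Then the sequence
\[
\Big(\sqrt N(\hat\vt-\vt),\ \sqrt n\sum_ub_u\big(\hat\phi(u)-\phi(u)\big)\Big)
\]
is tight, and all its limit laws are centered Gaussian.
\end{theorem}

\begin{remark}
The choice $b_u=T^{-1/2}$ estimates the mean coefficient at rate $\sqrt N$ from four cycles. If $n\to\infty$, the theorem also covers each single coefficient. The number $201$ only ensures that $1/Q$ has enough moments, and we have not optimized it.
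\end{remark}

\subsection{An initial estimator for short seasons}

For large $n$, $A_1$ implies $|\phi(u)|\le r_0:=1-1/(2K)$. Let $\mathcal B$ be the lag operator and $Y^a=(1-\mathcal B^T)(1-a\mathcal B^T)^{-1}e$. Consider the vector in $\ell^2$
\[
\mu_T(a,b,\vt)=\Big(\E Y_0^aY_1^b,\ (2^{-j}\E Y_0^aY_{jT}^a)_{j\ge0},\ (2^{-j}\E Y_0^bY_{jT}^b)_{j\ge0}\Big).
\]
Let $\hat\mu_u$ be its empirical version, computed from $X_t-X_{t-T}$ in seasons $u$ and $u+1$. Each expectation is replaced by $n^{-1}$ times the sum of the available products, and season $T+1$ means season $1$ of the next cycle. Minimize $|\hat\mu_u-\mu_T|$ over $[-r_0,r_0]^2\times\Theta$. Let $\check\phi(u)$ be the first coordinate of a minimizer, and let $\check\vt$ be the last component for $u=1$.

\begin{proposition}\label{pilot}
Assume $A_0$, $A_1$ and $n\to\infty$. Uniformly in $T\ge1$,
\[
\|\check\vt-\vt\|_4+\max_u\|\check\phi(u)-\phi(u)\|_4=O(n^{-1/2}).
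\]
\end{proposition}

\section{One-step estimator of SFAR(1) models}

With a fixed start and known $\phi$, the sample is equivalent to $N$ values of $e$. By Cohen et al.\ (2013, Theorem 3.4 and Section 4), that experiment is locally asymptotically normal with rate $\sqrt N$ and information
\[
\mathcal I(\vt)=\frac1{4\pi}\int_{-\pi}^\pi\nabla_\vt\log(\sigma^2f_H)\,\nabla_\vt\log(\sigma^2f_H)^*\,d\lambda .
\]
This matrix is nonsingular because $\partial_H\log f_H$ is not constant. By the local minimax theorem (van der Vaart, 1998, Chapter 8), the rate in Theorem \ref{three} is optimal over $A_1$, and $\mathcal I(\vt)^{-1}$ is a lower bound for the asymptotic covariance. We now attain this bound.

Let $L=\max(201,\lfloor\log\min(n,T)\rfloor)$, $m=\lfloor n^{9/10}\rfloor$ and $\mathcal K=\{m+3,\dots,n-m-2\}$. The starting values are as follows.
\begin{itemize}
\item For long seasons, $\bar\vt=\hat\vt$. We let $\phi^-(u)$ and $\phi^+(u)$ be the averages of $\tau_{k,u}(\hat\vt)$ over the first $m$ and the last $m$ values of $k\in\{0,\dots,n-3\}$.
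\item For short seasons, $\bar\vt=\check\vt$ and $\phi^\pm=\check\phi$.
\end{itemize}
Let $P$ be the $(L-1)\times L$ first difference matrix, and put
\[
\Lambda=P\Sigma_LP^*,\qquad W_j=\Lambda^{-1}(\partial_j\Lambda)\Lambda^{-1},\qquad
\mathcal I_L=\big(\tfrac12\tr(W_j\partial_l\Lambda)\big)_{j,l\le2}.
\]
In a given strip, let $x_k$ be the first $L$ observations of cycle $k$. Let $\hat S$ be the average, over all strips and $k\in\mathcal K$, of
\[
P(x_k-\phi^+\circ x_{k-1})(x_k-\phi^-\circ x_{k-1})^*P^* .
\]
The one-step estimator is
\begin{equation}\label{os}
\tilde\vt=\bar\vt+\mathcal I_L(\bar\vt)^{-1}\Big(\tfrac12\tr\big[W_j(\bar\vt)(\hat S-\Lambda(\bar\vt))\big]\Big)_{j=1,2}.
\end{equation}

\begin{theorem}\label{onestep}
Assume $A_0$, $A_1$ and $\min(n,T)\to\infty$. Then
\[
\sqrt{nT}\,\mathcal I(\vt)^{1/2}(\tilde\vt-\vt)\tolaw\mathcal N(0,I_2).
\]
\end{theorem}

For fixed $T$, let $\theta=(\phi,\vt)$ and $\check\theta=(\check\phi,\check\vt)$. Let $e(\phi)\in\R^N$ be the vector of residuals of \eqref{model}, and set
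\[
l_n(\theta)=-\tfrac12\log\det\Sigma_N-\tfrac12e(\phi)^*\Sigma_N^{-1}e(\phi).
\]
Denote by $F_n(\theta)$ the Fisher information of the sample when cycle $0$ is zero.

\begin{proposition}\label{fixed}
Assume $A_0$, $A_1$, fixed $T$ and $n\to\infty$. The eigenvalues of $F_n/n$ are bounded away from $0$ and $\infty$, and $\tilde\theta=\check\theta-\nabla^2l_n(\check\theta)^{-1}\nabla l_n(\check\theta)$ satisfies
\[
F_n(\theta)^{1/2}(\tilde\theta-\theta)\tolaw\mathcal N(0,I_{T+2}).
\]
With a fixed start, the model is locally asymptotically normal with information $F_n$, so $\tilde\theta$ is efficient for the whole sample.
\end{proposition}

\begin{remark}
Every sequence with $n\ge2$ and $N\to\infty$ has a subsequence on which $n$ is constant, $T$ is constant, or $\min(n,T)\to\infty$. These are the cases of Theorem \ref{three}, Proposition \ref{fixed} and Theorem \ref{onestep}.
\end{remark}

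\section{Conclusions and perspectives}

The rate for estimating $H$ depends only on the total sample size, provided that at least three cycles are observed. When both $n$ and $T$ grow, the unknown coefficients have no first order cost.

Some questions remain open. We do not determine the smallest possible variance for bounded $n$, and we do not claim that $\hat\phi(u)$ is efficient. Our lower bounds use a fixed start, so knowledge that the start is stationary might reduce the number of cycles needed. The results are asymptotic, and we have not studied the estimators numerically.

\section{Proofs of the main results}

Let $D_t$ denote differentiation with respect to $e_t$. A \emph{field} is a random vector $V=(V_s)$ indexed by the times of cycles $1,\dots,n$. Its divergence is
\begin{equation}\label{delta}
\delta(V)=\sum_sV_se_s-\sum_{s,t}\gamma(s-t)D_tV_s .
\end{equation}
For variables and fields, put $\|V\|_{1,r}=\|\,|V|\,\|_r+\|\,|DV|\,\|_r$, where $|\cdot|$ is the Euclidean norm over all indices. We use the following standard formulas, which hold in the Gaussian Sobolev space (Nourdin and Peccati, 2012, Chapter 2):
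\begin{align}
\E[F\delta(V)]&=\E\sum\gamma(s-t)V_sD_tF,\label{ibp}\\
\E[\delta(U)\delta(V)]&=\E\sum\gamma(s-t)U_sV_t+\E\sum\gamma(s-t)\gamma(s'-t')D_tV_{s'}D_{t'}U_s,\label{cov}\\
\Var F&\le\E\sum\gamma(s-t)D_sFD_tF.\label{poincare}
\end{align}

A field is \emph{admissible} if it sums to zero on every block and its entries in each strip depend only on the observations in that strip. We define $\delta_0(V)$ by keeping in \eqref{delta} only the pairs $s,t$ that lie in the same block. Our estimating functions will have the form $\delta_0(V)$.

\subsection{Proof of Theorem \ref{three}}

We begin with three lemmas.

\begin{lemma}\label{div}
Let $T\ge4L$, and let $V$ be admissible and supported on a fixed set of $\ell$ times. Then
\[
\|\delta(V)\|_2\le L^C\|V\|_{1,2},\qquad
\|\delta_0(V)-\delta(V)\|_2\le L^C\sqrt\ell\,T^{-1-2\kappa}\|V\|_{1,2}.
\]
For long seasons, $\sqrt\ell\,T^{-1-2\kappa}\le T^{-3\kappa/2}$.
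\end{lemma}

\begin{proof}
Let $s^\circ$ be the first time of the block of $s$, and put $\gamma^\circ(s,t)=\gamma(s-t)-\gamma(s^\circ-t)$. By Lemma \ref{aux}(1),
\begin{equation}\label{gc}
|\gamma^\circ(s,t)|\le CL^4(1+|s-t|)^{-1-2\kappa}.
\end{equation}
Hence $\gamma^\circ$ has norm at most $CL^4$ on $\ell^2$. Both $V_s$ and $D_tV_s$ sum to zero in $s$ on every block. We may therefore replace $\gamma$ by $\gamma^\circ$ in \eqref{delta}, \eqref{ibp} and \eqref{cov}. The first bound follows from \eqref{cov} and the Cauchy--Schwarz inequality.

Next, $\delta_0(V)-\delta(V)$ is the sum of $\gamma^\circ(s,t)D_tV_s$ over pairs in the same strip and different cycles. If the cycles differ by $j$, then $|s-t|\ge jT/2$. The sum of $\gamma^\circ(s,t)^2$ over these pairs, with $s$ in the support, is thus at most $L^C\ell T^{-2-4\kappa}$. Cauchy--Schwarz gives the second bound. The last claim follows from $\ell\le N\le T^{2+\kappa}$.
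\end{proof}

Call a family $(Y_i)$ \emph{local} if the following hold with uniform constants:
\begin{itemize}
\item $Y_i$ is a function of the observations at a set $O_i$ of boundedly many times;
\item each time belongs to boundedly many $O_i$;
\item $Y_i$ and its partial derivatives of order at most two are bounded in $L^8$.
\end{itemize}
For a local family of fields $V^i$, we also require that $V^i$ be supported in $O_i$. Put $w_{it}=\sum_{s\in O_i}|D_tX_s|$. By $A_1$, the array $(w_{it})$ has bounded row and column sums. The chain rule gives $\|D_tY_i\|_8\le Cw_{it}$ and $\|D_sD_tY_i\|_8\le Cw_{is}w_{it}$. By Minkowski's inequality and Schur's test, for deterministic $c_i$,
\begin{equation}\label{loc}
\Big\|\,\Big|D\sum c_iY_i\Big|\,\Big\|_8+\Big\|\sum c_iV^i\Big\|_{1,8}\le C\Big(\sum c_i^2\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{clt}
\emph{(1)} If $(Y_i)$ is local and $\sum|c_i|\le1$, then $\Var\sum c_iY_i\le C\max|c_i|^{2\kappa}$.

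\emph{(2)} Let the seasons be long and $L$ be fixed. Let the $V^i$ be admissible, with $(V^i,\delta_0(V^i))$ local. Suppose that $\sum c_i^2\le C$ and $\max|c_i|\to0$. Then $Z=\sum c_i\delta_0(V^i)$ is bounded in $L^2$, and $Z\tolaw\mathcal N(0,s^2)$ along any subsequence on which $\E Z^2\to s^2$.
\end{lemma}

\begin{proof}
Suppose that $\|D_tF\|_2\le a_t\le C\varepsilon$ and $\sum a_t\le C$, with $\varepsilon\le1$. Since $|\gamma(h)|\le C(1+|h|)^{-2\kappa}$, splitting the sum at $|s-t|=1/\varepsilon$ gives $\sum_t|\gamma(s-t)|a_t\le C\varepsilon^{2\kappa}$. By \eqref{poincare},
\begin{equation}\label{lln}
\Var F\le C\varepsilon^{2\kappa}.
\end{equation}
This proves (1).

For (2), let $V=\sum c_iV^i$. By Lemma \ref{div} and \eqref{loc}, $Z$ is bounded in $L^2$ and $\|Z-\delta(V)\|_2\to0$. Set
\[
G=\sum_{s,t}\gamma^\circ(s,t)V_sD_tZ,\qquad
r_{ij}=\sum_{s\in\operatorname{supp}V^i}\sum_t|\gamma^\circ(s,t)|w_{jt}.
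\]
By \eqref{gc}, $(r_{ij})$ has bounded row and column sums. Moreover,
\[
\|D_tG\|_2\le C\sum_{i,j}|c_ic_j|r_{ij}(w_{it}+w_{jt}).
\]
The right side is at most $C\max c_i^2$ and has a bounded sum over $t$. So $\Var G\to0$ by \eqref{lln}. By \eqref{ibp}, $\E G=\E Z^2+o(1)$ and, for real $x$,
\[
\E[Ze^{\mathrm ixZ}]=\mathrm ix\E[Ge^{\mathrm ixZ}]+o(1)=\mathrm ix\,\E Z^2\,\E e^{\mathrm ixZ}+o(1).
\]
Since $Z$ is uniformly integrable, the characteristic function $\chi$ of any limit law solves $\chi'(x)=-s^2x\chi(x)$.
\end{proof}

\begin{lemma}\label{ident}
Let $B=\E\bar B$ and $J=\int BB^*d\nu$. Under the assumptions of Theorem \ref{three}, $J\ge cI_2$ for large $N$.
\end{lemma}

\begin{proof}
Otherwise, along a subsequence, $\vt$ converges and $a\cdot B\to0$ in $L^2(\nu)$ for some unit vector $a$. Put $A=a_1A_1+a_2A_2$.

Draw a window uniformly at random, and write $q=\Phi p+\eta$. Here $\Phi$ is the diagonal matrix of its three coefficients and $\eta$ is the noise. The triple $(\Phi,p,\eta)$ has bounded moments of every order, so we may assume that it converges in law. Given the window, $(p,\eta)$ is Gaussian with cross-covariances $O(T^{-2\kappa})$. In the limit, therefore, $\eta\sim\mathcal N(0,\Sigma_3)$ is independent of $(\Phi,p)$, and $\|\Phi\|\le K$.

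The limit also satisfies $\PP(p_1p_2p_3\ne0)\ge\frac12$. For $n=2$ with a fixed start, this follows from $A_1$. In all other cases, in at least half of the windows, the coordinates of $p$ are Gaussian with variance at least $c$, by Lemma \ref{aux}(1).

Under the limit law, $\E\dv_q(g_\xi Az)=0$ for all $\xi$, by Fatou's lemma and continuity. Integration by parts in $\eta$ turns this into $\E[g_\xi\,z^*A\Sigma_3^{-1}\eta]=0$. Using $\pm\xi$ and the uniqueness of Fourier transforms, we obtain
\[
\E\big[z^*A\Sigma_3^{-1}(q-\Phi p)\mid p,q\big]=0 .
\]
Thus $|z^*A\Sigma_3^{-1}q|\le C|p||z|$ almost surely. Given $p$, the vector $q$ has a positive density. Hence there is a $p$ with $p_1p_2p_3\ne0$ for which this inequality holds for every $q$. Its left side is homogeneous of degree three in $q$ and its right side of degree two. So the left side vanishes identically. With $\ell=A\Sigma_3^{-1}q$, this reads
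\[
p_1q_2q_3(\ell_3-\ell_2)+p_2q_3q_1(\ell_1-\ell_3)+p_3q_1q_2(\ell_2-\ell_1)\equiv0 .
\]
Setting each $q_u$ to zero in turn shows that the three differences are multiples of $q_1$, $q_2$ and $q_3$ respectively. They sum to zero, so each vanishes. The rows of $A\Sigma_3^{-1}$ are then equal, and so are those of $A$. As $A$ has zero diagonal, $A=0$, a contradiction.
\end{proof}

\noindent(1) \emph{Linearization.}
For a window $i=(k,b)$, let $V^i(g)$ equal $gz$ on its seasons in cycle $k$, equal $-g\,p\circ(p\times q)$ on its seasons in cycle $k+1$, and vanish elsewhere. This field is admissible for $L=3$, because $p\times q$ is orthogonal to $p$ and $q$. By \eqref{key}, $\sum_sV^i_se_s=gR$. The field does not depend on $y$, and the entries of $\Sigma_3+v_1A_1+v_2A_2$ are all equal. Consequently, at the true $v$,
\[
\delta_0(V^i(g))=gR-\dv_q(g\Sigma_3z)=\psi_i(g;v).
\]
For $g=g_\xi$, these variables and fields are local, with constants polynomial in $|\xi|$. Lemmas \ref{div} and \ref{clt}(1), with \eqref{loc}, give
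\[
\|\bar R+v\cdot\bar B\|_{L^2(\nu)}=O_\PP(N^{-1/2}),\qquad \|\bar B-B\|_{L^2(\nu)}=O_\PP(N^{-\kappa}).
\]
Now $\hat v-v=-\hat J^{-1}\int\bar B(\bar R+v\cdot\bar B)\,d\nu$. By Lemma \ref{ident}, for a unit vector $a\in\R^2$,
\begin{equation}\label{lin}
a\cdot(\hat v-v)=-M^{-1}\sum_i\psi_i(g;v)+o_\PP(N^{-1/2}),\qquad g=\int a^*J^{-1}B(\xi)\,g_\xi\,\nu(d\xi).
\end{equation}
The function $g$ is deterministic, and each of its derivatives is uniformly bounded. So Lemma \ref{clt}(2) applies. For this $g$, write $\psi_i$, $V^i$ and $V=\sum V^i$.

\medskip\noindent(2) \emph{The variance is at least $cN$.}
Put $U_{st}=\E D_tV_s+\E D_sV_t$ and $Z=\frac12\sum U_{st}e_se_t$. Two applications of \eqref{ibp} give $\E[Z\delta(V)]=\Var Z$. With $\hat U(\lambda,\mu)=\sum U_{st}e^{\mathrm i(s\lambda+t\mu)}$, it follows that
\[
\Var\delta(V)\ge\Var Z=\frac{\sigma^4}2\iint|\hat U(\lambda,\mu)|^2f_H(\lambda)f_H(\mu)\,d\lambda\,d\mu .
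\]
For $h=1,2$, the sum of $U_{st}$ over pairs in the same block with $|s-t|=h$ equals
\[
2\sum_i\E\dv_q(gA_hz)=2Ma_h .
\]
There are $O(N)$ such pairs, so $\iint|\hat U|^2=4\pi^2\sum U_{st}^2\ge cN$.

Locality gives $\sum_t(\sum_s|U_{st}|)^2\le CN$, and hence $\sup_\lambda\int|\hat U|^2d\mu\le CN$. By symmetry, the region $\min(|\lambda|,|\mu|)<\varepsilon$ contributes at most $C\varepsilon N$ to $\iint|\hat U|^2$. Outside this region, $f_H(\lambda)f_H(\mu)\ge c\varepsilon^2$. A small fixed $\varepsilon$ gives $\Var\delta(V)\ge cN$.

\medskip\noindent(3) \emph{Estimation of the variance.}
By \eqref{cov},
\[
|\E\,\delta(V^i)\delta(V^j)|\le C(r_{ij}+r_{ij}r_{ji})\le Cr_{ij}.
\]
Consider a pair $i\not\sim j$, labelled so that $k_j\le k_i$. Suppose that the seasons of $i$ are more than $\log T$ away from both ends of the cycle. Then every nonzero term of $r_{ij}$ has $|s-t|\ge\log T$. This is clear if $s$ and $t$ lie in different cycles. If they lie in the same cycle, then $k_i\le k_j+1$, which forces $|b_i-b_j|>\log T$. Only $O(n\log T)$ windows are near the ends. By \eqref{gc}, the pairs $i\not\sim j$ therefore contribute $o(N)$ to $\Var\delta(V)$.

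Lemma \ref{div} gives $\|\psi_i-\delta(V^i)\|_2\le C/T$. The products $\psi_i\psi_j$ with $i\sim j$ form $O(\log T)$ local families. By Lemma \ref{clt}(1),
\[
\sum_{i\sim j}\psi_i\psi_j=\Var\delta(V)+o_\PP(N).
\]
Replacing $B,J,v$ by $\bar B,\hat J,\hat v$ changes $\psi_i$ by at most $(1+|p|+|q|+|y|)^4$ times a common factor $O_\PP(N^{-\kappa})$. This changes the sum by $O_\PP(N^{1-\kappa}\log T)=o_\PP(N)$.

Finally, $\E(\sum\psi_i)^2=\Var\delta(V)+o(N)$ by Lemma \ref{div}. Lemma \ref{clt}(2), the Cram\'er--Wold device along subsequences and the delta method complete the proof. \qed

\subsection{Proof of Theorem \ref{two}}

Under hypothesis $j$, draw $\phi$ independently of the noise, as a centered stationary Gaussian sequence with spectral density $(f_{H_{1-j}}-f_{H_j})_+$. Then $X_{1,u}=\phi(u)+\epsilon^{H_j}_{T+u}$ is centered Gaussian with spectral density $\max(f_{H_0},f_{H_1})$. The data thus have the same law under both hypotheses. For any estimator, one of the two averaged probabilities of $|\hat H-H_j|\ge c/\log T$ is at least $\frac12$.

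By Lemma \ref{aux}(1), $\Var\phi(u)\le\int|f_{H_1}-f_{H_0}|\le Cc/\log T$, with $C$ depending only on $H_0$. Hence
\[
\PP\big(\max_u|\phi(u)|>\tfrac12\big)\le2T^{1-1/(8Cc)},
\]
which tends to zero if $c$ is small. \qed

\subsection{Proof of Theorem \ref{four}}

Let $V^{k,u}$ be the field equal to $\alpha,\beta,\zeta$ in cycles $k+1,k+2,k+3$, computed at the true $\vt$.

\begin{lemma}\label{tau}
The field $V^{k,u}$ is admissible, and $\delta_0(V^{k,u})=\tau_{k,u}(\vt)-\phi(u)$. The families $V^{k,u}$, $\tau_{k,u}(\vt)$ and $\nabla_\vt\tau_{k,u}(\vt)$ are local. The suprema over $\Theta$ of the first two $\vt$-derivatives of $\tau_{k,u}$ are bounded in $L^8$. The constants do not depend on $L$.
\end{lemma}

\begin{proof}
The vectors $\alpha$ and $\beta$ sum to zero. So does $\zeta$, since $a_u=\sum_j\Delta_j^2/Q$. The vector $a$ does not involve the observations of season $u$, and $(\Sigma a)_u=1$. Thus $G_u=a_ux_{0,u}x_{2,u}+1$. Together with \eqref{system}, this gives
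\begin{equation}\label{bracket}
G_w+\beta_wx_{1,w}+\zeta_wx_{2,w}=1_{w=u}\qquad\text{for all }w .
\end{equation}
None of $\alpha,\beta,\zeta$ depends on $x_3$. The derivative with respect to the noise of season $w$ therefore acts on them as $\partial_{x_{1,w}}+\phi(w)\partial_{x_{2,w}}$ in cycle $k+1$, as $\partial_{x_{2,w}}$ in cycle $k+2$, and as zero in cycle $k+3$. Substitute $x_j-\phi\circ x_{j-1}$ for the noise in $\delta_0(V^{k,u})$. The terms free of $\phi$ form $\tau_{k,u}$, and the coefficient of $-\phi(w)$ is the left side of \eqref{bracket}. This proves the identity.

Let $w$ belong to the $j$th pair. Then $a_w$ and $\partial a/\partial x_{2,w}$ both contain the factor $\Delta_j$. So each right side in \eqref{system} is $\Delta_j/Q^2$ times a polynomial in the observations. By Cramer's rule, the entries of $\alpha,\beta,\zeta$ are polynomials divided by $Q^2$. Hence $\tau_{k,u}$ is a polynomial divided by $Q^3$. Every derivative required in the lemma is a polynomial divided by $Q^6$, with coefficients bounded on $\Theta$. Since $Q\asymp\sum\Delta_j^2$ uniformly on $\Theta$, H\"older's inequality reduces the moment claims to
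\[
\E\Big(\sum_j\Delta_j^2\Big)^{-49}\le C .
\]

Each of the $400$ Gaussian variables in this sum has conditional variance at least $c$ given the earlier ones, by Lemma \ref{aux}(1). Their means and covariances are bounded, so their joint density is at most $Ce^{-c|x|^2}$. By the inequality of arithmetic and geometric means, the expectation is at most
\[
C\Big(\int_{\R^4}|y_1y_4-y_2y_3|^{-98/100}e^{-c|y|^2}dy\Big)^{100}<\infty .
\]
Replacing $Q$ by $Q+\varepsilon$ in the denominators and letting $\varepsilon\downarrow0$ shows, by dominated convergence, that the pointwise derivatives are Sobolev derivatives.
\end{proof}

Expand $\tau_{k,u}(\hat\vt)$ at $\vt$. Since $\sum|b_u|\le\sqrt T$, Theorem \ref{three} and Lemma \ref{tau} give
\[
\sqrt n\sum_ub_u(\hat\phi(u)-\phi(u))=\sum_{k,u}\frac{\sqrt n\,b_u}{n-2}\,\delta_0(V^{k,u})+Y\cdot\sqrt N(\hat\vt-\vt)+O_\PP(N^{-1/2}),
\]
where $Y=T^{-1/2}(n-2)^{-1}\sum_{k,u}b_u\nabla_\vt\tau_{k,u}(\vt)$. The vector $\E Y$ is bounded, and $Y-\E Y\to0$ in $L^2$ by Lemma \ref{clt}(1). Because $3$ divides $201$, the fields in \eqref{lin} are also admissible for $L=201$, with the same $\delta_0$. Up to $o_\PP(1)$, every linear combination of the coordinates in the theorem is thus of the form treated in Lemma \ref{clt}(2). \qed

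\subsection{Proof of Proposition \ref{pilot}}

\noindent(1) \emph{Sample moments.}
The covariances of $(1-\mathcal B^T)e$ at lags $kT+i$, $|i|\le1$, are second differences of $\gamma$ with step $T$. They are $O((1+|k|)^{-2})$ uniformly in $T$. For a stationary start, each sample moment therefore has variance $O(1/n)$. A fixed start adds geometrically decreasing terms to the observations, which contribute $O(1/n)$ in $L^2$. The missing products at lag $jT$ cause a bias $O((j+1)/n)$. The $L^2$ and $L^4$ norms of quadratic polynomials in Gaussian variables are equivalent. Hence
\[
\big\|\,|\hat\mu_u-\mu_T(\phi(u),\phi(u+1),\vt)|\,\big\|_4\le Cn^{-1/2}.
\]

It remains to prove $|\mu_T(x)-\mu_T(x')|\ge c|x-x'|$ uniformly in $T$. As $T\to\infty$, $\mu_T$ converges in $C^1$ to a map $\mu_\infty$, because $\gamma(h)$ and $\nabla_\vt\gamma(h)$ tend to zero uniformly. The parameter set is convex and compact. By compactness of $\mathbb N\cup\{\infty\}$, it suffices to show that each $\mu_T$, $T\le\infty$, is injective and has an injective derivative.

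\medskip\noindent(2) \emph{The case $T=\infty$.}
The two sequences in $\mu_\infty$ are weighted autocovariances of differenced AR(1) processes with white noise. They determine $a,b,\sigma^2$ smoothly. The first coordinate equals $\sigma^2(2^{2H-1}-1)(2-a-b)/(1-ab)$, and it then determines $H$ smoothly.

\medskip\noindent(3) \emph{Finite $T$.}
Let $\bar f_H$ be the spectral density with autocovariances $\rho(jT)$. The first sequence in $\mu_T$ determines $\sigma^2\bar f_H(\lambda)|1-ae^{\mathrm i\lambda}|^{-2}$. Equality at two parameter values means
\[
\sigma^2\bar f_H|1-a'e^{\mathrm i\lambda}|^2=\sigma'^2\bar f_{H'}|1-ae^{\mathrm i\lambda}|^2 .
\]
If $H\ne\frac12$, the $j$th Fourier coefficient on the left is asymptotic to a nonzero multiple of $j^{2H-2}$. If $H=\frac12$, it vanishes for $j\ge2$. Thus $H=H'$, and then $a=a'$ and $\sigma=\sigma'$.

A null direction $(\dot a,\dot H,\dot s)$ of the derivative, where $s=\log\sigma^2$, satisfies
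\[
\dot H\,|1-ae^{\mathrm i\lambda}|^2\,\partial_H\bar f_H=\bar f_H\big(2\dot a(a-\cos\lambda)-\dot s|1-ae^{\mathrm i\lambda}|^2\big).
\]
Suppose $\dot H\ne0$. If $H\ne\frac12$, the Fourier coefficients have exact order $j^{2H-2}\log j$ on the left and are $O(j^{2H-2})$ on the right. If $H=\frac12$, they have exact order $1/j$ on the left and eventually vanish on the right. So $\dot H=0$, and then $\dot a=\dot s=0$ because $|a|<1$. The second sequence treats $b$ in the same way. \qed

\subsection{Proof of Theorem \ref{onestep}}

Let $M'\sim N/L$ be the number of terms in $\hat S$. Let $S$ be the same average with the true $\phi$ in place of $\phi^\pm$. We first show that
\begin{equation}\label{oracle}
\|\hat S-S\|=O_\PP\big(L^CN^{-1/2}\min(n,T)^{-c}\big).
\end{equation}
In a given strip, let $\eta_k=x_k-\phi\circ x_{k-1}$. For seasons $u,w$ of this strip and a row $y$ of $P$, put
\[
A=\sum_{k\in\mathcal K}X_{k-1,u}\,(y\cdot\eta_k),\qquad Y=\sum_{k\in\mathcal K}X_{k-1,u}X_{k-1,w}.
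\]
Each strip contributes to an entry of $M'(\hat S-S)$ a bounded number of terms which, up to sign, have the forms
\begin{equation}\label{terms}
(\phi^\pm(u)-\phi(u))A,\qquad(\phi^+(u)-\phi(u))(\phi^-(w)-\phi(w))Y .
\end{equation}
We have $A=\delta_0(U)$, where $U$ is the admissible field equal to $X_{k-1,u}\,y$ in each cycle $k\in\mathcal K$. By \eqref{loc}, $\|U\|_{1,8}\le C\sqrt n$. Also $\|Y\|_{1,8}\le Cn$.

\medskip\noindent(1) \emph{Short seasons.}
Lemma \ref{div} gives $\|A\|_2\le L^C(\sqrt n+n/T)$. By Proposition \ref{pilot}, the sum of the terms \eqref{terms} over all strips has $L^1$ norm at most
\[
L^C(T+\sqrt n)\le L^C\sqrt N\,(T^{-\kappa/2}+T^{-1/2}).
\]
This proves \eqref{oracle} in this case.

\medskip\noindent(2) \emph{Long seasons.}
Let $d_u^\pm$ be the value of $\phi^\pm(u)-\phi(u)$ when $\hat\vt$ is replaced by $\vt$. By Lemma \ref{tau} and \eqref{loc}, $d_u^\pm=\delta_0(V_u^\pm)$ for admissible fields with $\|V_u^\pm\|_{1,8}\le Cm^{-1/2}$. Thus $\|d_u^\pm\|_2\le L^Cm^{-1/2}$, while $\|d_u^\pm\|_8\le C$. Interpolation and \eqref{loc} give
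\[
\|d_u^\pm\|_{1,4}\le L^Cm^{-1/6}.
\]
Since $A$ is a quadratic polynomial in Gaussian variables, Lemma \ref{div} and \eqref{loc} also give $\|A\|_{1,8}\le L^C\sqrt n$.

Suppose that $F$ depends only on observations in the strip of $V$, in cycles strictly before those on which $V$ is supported. Then $FV$ is admissible whenever $V$ is, and $F\delta_0(V)=\delta_0(FV)$. By the choice of $\mathcal K$,
\[
d_u^-A=\delta_0(d_u^-U),\qquad d_u^+A=\delta_0(AV_u^+),\qquad d_u^+d_w^-Y=\delta_0(d_w^-YV_u^+).
\]
By H\"older's inequality, the $\|\cdot\|_{1,2}$ norms of these three fields are at most $L^C$ times $m^{-1/6}\sqrt n$, $\sqrt{n/m}$ and $nm^{-2/3}$. Each is $O(L^Cn^{2/5})$. Different strips give fields with disjoint supports. Lemma \ref{div} thus bounds the $L^2$ norm of the sum over all strips by
\[
L^C\sqrt T\,n^{2/5}=L^C\sqrt N\,n^{-1/10}.
\]

Passing from $\vt$ to $\hat\vt$ changes $d_u^\pm$ by at most $|\hat\vt-\vt|Z_u$, where $\|Z_u\|_8\le C$ by Lemma \ref{tau}. The resulting change in the sum of the terms \eqref{terms} is
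\[
O_\PP\big(L^CN^{-1/2}T(\sqrt n+nm^{-1/2})+1\big)=O_\PP\big(L^C\sqrt{N/m}\big).
\]
This completes the proof of \eqref{oracle}.

\medskip\noindent(3) \emph{The scoring step.}
By Lemma \ref{aux}, the matrices $\Lambda$, $W_j$, $\mathcal I_L^{-1}$ and their first two derivatives are bounded by $L^C$ on $\Theta$. The differences of $e$ have summable covariances, so $\|S-\Lambda(\vt)\|=O_\PP(L^CN^{-1/2})$. In both regimes, $|\bar\vt-\vt|^2=O_\PP(N^{-1/2}T^{-\kappa/2})$. A Taylor expansion of \eqref{os}, with \eqref{oracle}, gives
\[
\tilde\vt-\vt=(M'\mathcal I_L)^{-1}Z+o_\PP(N^{-1/2}),\qquad Z_j=\tfrac12M'\tr[W_j(S-\Lambda)],
\]
where all matrices are now evaluated at $\vt$.

\medskip\noindent(4) \emph{Asymptotic normality.}
Let $\chi_i=\Lambda^{-1/2}P\eta_k$, where $i$ runs over the $M'$ blocks. Fix a unit vector $a$, and put $\mathsf M=\Lambda^{-1/2}(\sum a_j\partial_j\Lambda)\Lambda^{-1/2}$. Then
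\[
a\cdot Z=\tfrac12\sum_i(\chi_i^*\mathsf M\chi_i-\tr\mathsf M),
\]
and $\|\mathsf M\|\le C\log L$ by Lemma \ref{aux}(3). With $E_{ij}=\E\chi_i\chi_j^*$,
\[
|\Var(a\cdot Z)-M'a^*\mathcal I_La|\le C(\log L)^2\sum_{i\ne j}\|E_{ij}\|_{\HS}^2 .
\]
Here $\|E_{ij}\|_{\HS}^2=\tr(\Pi_i\Pi_j)$, where $\Pi_i$ projects in $L^2(\PP)$ onto the span of the entries of $\chi_i$.

Fix $i$. Remove from the other blocks the noise differences within distance $h=L^{6/7}$ of block $i$. This lowers the total rank by $O(h)$, so it changes $\sum_{j\ne i}\tr(\Pi_i\Pi_j)$ by $O(h)$. For the remaining differences, use the covariance bound $C|s-t|^{2H-4}$ and the bound $\|\Lambda^{-1}\|\le CL^{3-2H}$, which also holds for principal submatrices. We obtain
\[
\sum_{j\ne i}\|E_{ij}\|_{\HS}^2\le Ch+CL^{6-4H}h^{4H-6}\le CL^{6/7}.
\]
By Lemma \ref{aux}(4), $\Var(a\cdot Z)=N(a^*\mathcal I(\vt)a+o(1))$.

The covariance matrix of $(\chi_i)_i$ has norm at most $L^C$. Hence $a\cdot Z$ is a weighted sum of independent centered chi-square variables, with weights $O(L^C)=o(\sqrt N)$. Lindeberg's theorem finishes the proof. \qed

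\subsection{Proof of Proposition \ref{fixed}}

Constants may now depend on $T$. Write $\Sigma=\Sigma_N$, and let $\chi=\Sigma^{-1/2}e$ be the standardized noise of cycles $1,\dots,n$. We have
\[
-\partial e(\phi)/\partial\phi(u)=B_ue+X_{0,u}h_u ,
\]
where $B_u$ is strictly lower triangular with geometrically decreasing entries, and $h_u$ is deterministic and bounded in $\ell^1$. Put $G_u=\Sigma^{-1/2}B_u\Sigma^{1/2}$ and $\mathsf M_j=\Sigma^{-1/2}(\partial_j\Sigma)\Sigma^{-1/2}$. Then $\tr G_u=0$. Lemma \ref{aux} gives $\|G_u\|=o(\sqrt N)$, $\|\mathsf M_j\|=O(\log N)$ and $\|\mathsf M_j\|_{\HS}^2=O(N)$.

Let $\Upsilon$ be the Toeplitz matrix with symbol $|1-e^{\mathrm i\lambda}|^{2H-1}$. Its entries at lag $h$ are $O((1+|h|)^{-2H})$ (Hosking, 1981). Cauchy--Schwarz in the frequency domain gives $(x\cdot y)^2\le C(x^*\Sigma x)(y^*\Upsilon y)$, so $\Sigma^{-1}\le C\Upsilon$. The entries of $B_u\Sigma B_u^*$ are $O((1+|h|)^{2H-2})$. Therefore
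\[
\|G_u\|_{\HS}^2\le C\tr(\Upsilon B_u\Sigma B_u^*)\le CN,\qquad h_u^*\Sigma^{-1}h_u\le C .
\]

The coordinates of $\nabla l_n(\theta)$ are $\chi^*G_u\chi+O_\PP(1)$ and $\frac12(\chi^*\mathsf M_j\chi-\tr\mathsf M_j)$. The $O_\PP(1)$ term vanishes for a zero start. These quadratic forms thus have covariance $F_n\le CnI$.

For the lower bound, take convergent sequences of parameters and of unit directions $b$. By the proof of Proposition \ref{pilot}, some coordinate of some $\mu_T(\phi(u),\phi(u+1),\vt)$ has a nonzero derivative in the limiting direction. Under a zero start, the corresponding sample moment has variance $O(1/n)$, and its mean converges in $C^1$ to that coordinate. The Cram\'er--Rao inequality gives $b^*F_nb\ge cn$. Lindeberg's theorem now yields $F_n^{-1/2}\nabla l_n(\theta)\tolaw\mathcal N(0,I)$.

The entries of $\nabla^2l_n(\theta)$ are constants plus quadratic forms in $\chi$, up to terms $O_\PP(\sqrt N\log N)$ that come from cycle $0$. The matrices of these forms are $-G_u^*G_w$, $-G_u^*\mathsf M_j$, or matrices of norm $O(\log^2N)$. All have Hilbert--Schmidt norm $o(N)$. The information identity then gives $-\nabla^2l_n(\theta)=F_n+o_\PP(N)$.

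On a ball of radius $O(N^{-1/2})$ around $\theta$, Lemma \ref{aux}(3) shows that $\Sigma_N$ stays between constant multiples of $\Sigma$, and that the third derivatives of $l_n$ are $O_\PP(N\log^3N)$. Taylor's formula and Proposition \ref{pilot} give
\[
\tilde\theta-\theta=F_n^{-1}\nabla l_n(\theta)+o_\PP(N^{-1/2}).
\]
For a fixed start, $l_n$ is the log-likelihood, and the same expansion proves local asymptotic normality. \qed

\section{Auxiliary results}

\begin{lemma}\label{aux}
The following hold uniformly on $\Theta$.
\begin{enumerate}
\item[(1)] $f_H\asymp|\lambda|^{1-2H}$, and $|\partial_H^jf_H|\le C(1+|\log|\lambda||)^jf_H$ for $j\le3$. For $j\le2$, the $j$th differences of $\gamma$ are $O((1+|h|)^{2H-2-j})$. The variance of $e_t$ given its past is at least $c$.
\item[(2)] $\|\Sigma_L\|\,\|\Sigma_L^{-1}\|\le CL^{|2H-1|}$ and $\|\Lambda^{-1}\|\le CL^{3-2H}$.
\item[(3)] Every $\vt$-derivative of order $j\le3$ satisfies $\pm\partial^j\Sigma_L\le C(\log L)^j\Sigma_L$.
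\item[(4)] As $L\to\infty$, both $(2L)^{-1}\tr(\Sigma_L^{-1}\partial_j\Sigma_L\,\Sigma_L^{-1}\partial_l\Sigma_L)$ and $(\mathcal I_L)_{jl}/L$ converge to $\mathcal I_{jl}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assertion (1) follows from \eqref{rho}, \eqref{spec} and Kolmogorov's formula for the prediction variance.

For a unit vector $x$ of dimension at most $L$, the function $\Psi(\lambda)=|\sum x_je^{\mathrm ij\lambda}|^2$ is at most $L$ and has integral $2\pi$. Its integral over $|\lambda|\le1/L$ is at most $2$. A spectral density bounded below by $c|\lambda|^a$, with $0\le a\le3$, therefore gives a covariance matrix bounded below by $cL^{-a}I$. Apply this with $a=(1-2H)_+$ to $\Sigma_L$ and with $a=3-2H$ to $\Lambda$. Splitting the integral at $1/L$ also gives $\|\Sigma_L\|\le CL^{(2H-1)_+}$. This proves (2).

For (3), split $\int\Psi\,|\partial^j(\sigma^2f_H)|$ at $|\lambda|=L^{-2/\kappa}$. The outer part is at most $C(\log L)^jx^*\Sigma_Lx$. The inner part is $O(L^{-3}\log^3L)$, whereas $x^*\Sigma_Lx\ge c/L$.

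The first limit in (4), uniform on compact sets, is Theorem 2.3 of Cohen et al.\ (2013), applied to $\sigma^2f_H$ and two of its first derivatives. Passing from $\Sigma_L$ to $\Lambda$ replaces the matrices $\Sigma_L^{-1/2}(\partial_j\Sigma_L)\Sigma_L^{-1/2}$ by their compressions to the hyperplane $\Sigma_L^{1/2}P^*\R^{L-1}$. By (3), this changes the traces by $O(\log^2L)$, which gives the second limit.
\end{proof}

\end{document}
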